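\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\back}{\mathsf{Backward}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Logconcave Sampling without Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kook and Vempala's unified complexity
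bound for sampling a logconcave distribution from a warm start. We run the
proximal sampler on the target itself and implement its backward step by
rejection sampling, with a slightly dilated copy of the density as the envelope.
The proof needs no exponential lifting, varentropy bound or log-Sobolev
inequality. One algorithm gives both the $q$-R\'enyi and the R\'enyi-infinity
guarantee, with a $\log^2\frac1\veps$ dependence on the accuracy.
\end{abstract}

\section{Introduction}

Consider a probability density $\pi\propto e^{-V}$ on $\R^d$, with
$V:\R^d\to\R\cup\{\infty\}$ convex and lower semicontinuous, in coordinates where
\begin{equation}
V(u)\le\inf V+10d\qquad\text{for all }u\in B(0,1).
\tag{ground-set}\label{eq:ground}
\end{equation}
Write $\Lambda=\norm{\cov\pi}_{\mathsf{op}}$ and $R^2=\E_\pi[\norm{\cdot}^2]$.
An evaluation query at $x$ returns $V(x)$. How many queries does it take to turn
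a warm start into an accurate sample from $\pi$? We give a new proof of the
answer obtained by Kook and Vempala \cite[Theorem~1.1]{KV26a}.

\begin{thm}[Logconcave sampling from a warm start]\label{thm:main}
Assume \eqref{eq:ground}. Let $\veps\in(0,\frac12]$ and $q\in[2,\infty]$, and let
$\pi_0$ be a distribution with $\norm{\D\pi_0/\D\pi}_{L^q(\pi)}\le10$. There is
an algorithm, started from $\pi_0$, whose output $X^*$ satisfies
$\Ren_q(\operatorname{law}X^*\,\|\,\pi)\le\veps$ and whose expected number of
evaluation queries is
\begin{enumerate}
\item[(i)] $\Ot(qd^2\Lambda\log^2\frac1\veps)$ if
$c\log(d^2\Lambda\log\frac1\veps)\le q<\infty$, where $c>0$ is any fixed constant;
\item[(ii)] $\Ot(d^2R\Lambda^{1/2}\log^2\frac1\veps)$ if $q=\infty$.
\end{enumerate}
\end{thm}

The statement in \cite{KV26a} has $\log^3\frac1\veps$ in (i) and
$\operatorname{polylog}\frac1\veps$ in (ii). As there, the parameters of the
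algorithm depend on $\Lambda$ and $R$, and it may restart from a fresh draw of
$\pi_0$. Ours uses at most four draws in expectation. Rescaling gives the same
consequence for smooth targets as in that paper.

\begin{cor}[Well-conditioned targets]\label{cor:smooth}
Suppose that, in place of \eqref{eq:ground}, $V$ is $\alpha$-strongly convex and
$\beta$-smooth, and let $\kappa=\beta/\alpha$. Then part (i) holds with
$\kappa d$ in place of $d^2\Lambda$.
\end{cor}

Both proofs start from the proximal sampler \cite{LST21}. Let $\gamma$ be the
density of $\mathsf N(0,hI_d)$, and put
\[
\pi^Y=\pi*\gamma,\qquad\nu_y(x)=\frac{\pi(x)\,\gamma(x-y)}{\pi^Y(y)}.
\]
From a point $x$, the sampler draws $y\sim\mathsf N(x,hI_d)$ (the forward step)
and then the next point from $\nu_y$ (the backward step). Its mixing is governed
by the Poincar\'e constant of $\pi$ \cite{CCSW22,KO25}. The difficulty is to
sample from $\nu_y$ using values of $V$ alone.

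For the uniform distribution on a convex body, In-and-Out \cite{KVZ26} does this
by proposing Gaussian points until one lands in the body. For general $V$, Kook
and Vempala \cite{KV25b} lift $\pi$ to an exponential distribution on the
epigraph of $V/d$, and the mixing then depends on the lifted measure. The proof
in \cite{KV26a} bounds its covariance by the sharp varentropy inequality and
substitutes the result into the analysis of \cite[Theorem~1.7]{KV25c}. For
$q=\infty$ it also truncates the lifted measure, and invokes a log-Sobolev
estimate \cite[Theorem~3.1]{KV25a} and an $\Ren_\infty$ mixing result
\cite[Lemma~3.6]{KV25b}. Later work on cold starts \cite{KV26b} and on faster
sampling in total variation \cite{LPST26} also passes to the epigraph. Direct
implementations of the backward step are known under Lipschitz or smoothness
assumptions on $V$; see, e.g., \cite{LST21,GLL22}.

We show that \eqref{eq:ground} already allows a direct implementation, so that
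none of these results on the lift is needed. Fix an integer $\tau\ge10$ and set
\begin{equation}
r=\frac1{10d},\qquad h=\frac{r^2}{6\log\tau},\qquad
W_k(y)=e^k\,\pi\Bigl(\frac y{1+kr}\Bigr)\quad(k=1,2,\dots).
\label{eq:param}
\end{equation}
For a point $y$ and an integer cap $1\le t\le\tau$, consider the following routine.

\begin{quote}
$\back(y,t)$. If $W_2(y)\ge\tau W_1(y)$, fail. Otherwise make up to $t$ trials.
In each, draw $x\sim\mathsf N(y,hI_d)$ and return it with probability
$\min\{1,\pi(x)/W_1(y)\}$. If no trial returns a point, fail.
\end{quote}

Only ratios of values of $\pi$ occur, so a call costs two queries plus one per
trial. Unlike In-and-Out, the routine uses the fact that the ball in
\eqref{eq:ground} is centered at the origin.

\begin{lem}\label{lem:back}
Let $T(y)$ be the expected number of trials of $\back(y,t)$, and $F(y)$ its
failure probability.
\begin{enumerate}
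\item[(a)] For every $y$, the sub-probability density of the returned point is
at most $(1+\frac2\tau)\,\nu_y$.
\item[(b)] $\int T\,\D\pi^Y\le5$.
\item[(c)] $\int F\,\D\pi^Y\le21/t$.
\end{enumerate}
\end{lem}

\paragraph{Technical ideas.}
By convexity, $W_1(y)$ bounds $\pi$ on the ball $B(y,r)$. In high dimension a
Gaussian proposal usually lands outside this ball. However, the set where
$\pi>W_1(y)$ is convex, so it lies in a halfspace at distance $r$ from $y$, which
the proposal rarely enters. Thus $W_1(y)$ is almost a valid envelope. Rejection
sampling takes about $W_1(y)/\pi^Y(y)$ trials, and the average of this ratio over
$y\sim\pi^Y$ is just $\int W_1=e(1+r)^d\le4$. The comparison of $W_2$ with $W_1$
certifies, for the given $y$, that little mass lies above the envelope.

Halfspace and dilation estimates appear in the analysis of In-and-Out
\cite{KVZ26,KV25b}; the new step is to let the algorithm use the dilated density.
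Capping the trials and restarting after a failure come from \cite{KVZ26,KV25c}.

By (a), it remains to study the exact chain. Its spectral gap gives mixing in
$L^q$ by interpolation, and pointwise mixing on a large ball by a Harnack
inequality. These are known techniques, and we include the short proofs.

\paragraph{Preliminaries.}
We identify distributions with their densities and write $\pi(g)=\int g\,\D\pi$
and $\norm g_q=\norm g_{L^q(\pi)}$. The R\'enyi divergence is
$\Ren_q(\mu\,\|\,\pi)=\frac q{q-1}\log\norm{\D\mu/\D\pi}_q$, with prefactor $1$
when $q=\infty$. The Poincar\'e constant $\cpi(\mu)$ is the least $C$ such that
$\var_\mu g\le C\int\norm{\nabla g}^2\,\D\mu$ for all locally Lipschitz
$g\in L^2(\mu)$. The symbol $\lesssim$ hides universal constants, and $\Ot$ hides
factors polylogarithmic in the displayed parameters other than $\veps$.

Besides Riesz--Thorin interpolation, we use the following facts.
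\begin{enumerate}
\item[(F1)] $\cov\nu_y\preceq hI_d$, since $\nu_y$ is $h^{-1}$-strongly
logconcave \cite{BL76}.
\item[(F2)] $\cpi(\pi^Y)\le\cpi(\pi)+h$, since Poincar\'e constants are
subadditive under convolution.
\item[(F3)] $\pi(\{\norm x>sR\})\le e^{1-s}$ for $s>1$ \cite[Lemma~5.17]{LV07}.
\item[(F4)] $\cpi(\pi)\lesssim\Lambda\log(2d)$ \cite{Kla23}.
\end{enumerate}
Only (F4) is deep. It is also used in \cite{KV26a}, and here it serves only to
state the result in terms of $\Lambda$ instead of $\cpi(\pi)$. The recent proof
of the KLS conjecture (see \cite{BKL26}) removes its logarithm, but we do not
need this.

\section{Implementing the backward step via dilation}

This section proves Lemma~\ref{lem:back}. A change of variables gives
\begin{equation}
\int W_k(y)\,\D y=e^k(1+kr)^d\le e^{1.1k}\le4^k.
\label{eq:mass}
\end{equation}

\paragraph{The envelope.}
Fix $y$, which we often omit from the notation, and let $y_k=y/(1+kr)$. If
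$\norm{x-y}<kr$, then $u=(y-x)/(kr)$ lies in the unit ball, so
$V(u)\le V(x)+10d$. Since $y_k=(x+kr\,u)/(1+kr)$, convexity gives
$V(y_k)\le V(x)+10dkr=V(x)+k$. That is,
\begin{equation}
\pi(x)\le W_k\qquad\text{whenever }\norm{x-y}<kr.
\label{eq:env}
\end{equation}
The convex set $\{x:\pi(x)>W_k\}$ therefore lies in a halfspace at distance $kr$
from $y$, and its $\mathsf N(y,hI_d)$-measure is at most
$e^{-k^2r^2/(2h)}\le\tau^{-3k}$.

By \eqref{eq:env}, each $x$ has $\pi(x)\le W_k$ for all large $k$. So if
$\pi(x)>W_1$, then $W_k<\pi(x)\le W_{k+1}$ for some $k\ge1$. Hence
\[
\pi(x)\le\min\{\pi(x),W_1\}+\sum_{k\ge1}W_{k+1}\,\ind[\pi(x)>W_k].
\]
Integrating against $\gamma(x-y)\,\D x$ gives
\begin{equation}
\pi^Y\le m+U,\qquad\text{where}\quad
m=\int\min\{\pi(x),W_1\}\,\gamma(x-y)\,\D x,\quad
U=\sum_{k\ge1}\tau^{-3k}\,W_{k+1}.
\label{eq:split}
\end{equation}

\paragraph{First and second claims.}
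If $W_2\ge\tau W_1$, no point is returned and $T=0$. Suppose that
$W_2<\tau W_1$, so that $\pi(y_1)>0$ and $\pi(y_2)/\pi(y_1)<\tau/e$. We have
$y_2=(1-\theta)y_1+\theta y_{k+1}$ with
$\theta=\frac{1+(k+1)r}{k(1+2r)}\in[\frac1k,1]$. By logconcavity,
\[
\frac{\pi(y_{k+1})}{\pi(y_1)}\le\Bigl(\frac{\pi(y_2)}{\pi(y_1)}\Bigr)^{1/\theta}
\le\Bigl(\frac\tau e\Bigr)^k.
\]
Thus $W_{k+1}\le\tau^kW_1$ for all $k\ge1$, and $U\le2\tau^{-2}W_1$.

Each trial succeeds with probability $p=m/W_1>0$, so
$T=\sum_{j=0}^{t-1}(1-p)^j\le\min\{\tau,1/p\}$. By \eqref{eq:split},
\begin{equation}
T\,\pi^Y\le T\,(p+2\tau^{-2})\,W_1\le\Bigl(1+\frac2\tau\Bigr)W_1.
\label{eq:key}
\end{equation}
The returned point has sub-probability density
\[
T\,\gamma(x-y)\min\Bigl\{1,\frac{\pi(x)}{W_1}\Bigr\}
\le\frac{T\,\pi^Y}{W_1}\,\nu_y(x),
\]
so \eqref{eq:key} proves (a). Integrating \eqref{eq:key} over $y$ and using
\eqref{eq:mass} proves (b).

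\paragraph{Third claim.}
If $W_2\ge\tau W_1$, then $Fm\le W_1\le W_2/t$. Otherwise $F=(1-p)^t\le1/(tp)$,
so $Fm\le W_1/t$. By \eqref{eq:split} and \eqref{eq:mass},
\[
\int F\,\D\pi^Y\le\frac1t\int(W_1+W_2)+\int U
\le\frac{20}t+\sum_{k\ge1}\tau^{-3k}4^{k+1}\le\frac{21}t.
\]
This completes the proof of Lemma~\ref{lem:back}.\qed

\section{Complexity of logconcave sampling}

Define $Qg(y)=\int g\,\D\nu_y$, $Hg=g*\gamma$ and $P=HQ$. If $(X,Y)$ has density
$\pi(x)\gamma(y-x)$, then $Q$ and $H$ are the conditional expectations given $Y$
and given $X$. They are therefore adjoint, and are contractions between
$L^q(\pi)$ and $L^q(\pi^Y)$ for every $q\ge1$. A forward step takes the measure
$g\,\pi$ to $(Qg)\,\pi^Y$, and an exact backward step takes that to $(Pg)\,\pi$.
In the next two lemmas, $\Gamma$ is any number with $\Gamma\ge\cpi(\pi)+2h$.

\paragraph{Mixing in $L^q$ (Poincar\'e).}
The spectral gap below is known in a slightly sharper form \cite{CCSW22,KO25}.

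\begin{lem}\label{lem:gap}
For $n\ge1$ and $2\le q<\infty$,
\[
\norm{P^ng-\pi(g)}_2\le e^{-nh/\Gamma}\norm g_2,\qquad
\norm{P^ng-\pi(g)}_q\le2e^{-2nh/(q\Gamma)}\norm g_q.
\]
\end{lem}

\begin{proof}
Let $g$ be bounded with $\pi(g)=0$, and let $b=\var_{\pi^Y}(Qg)$. Differentiation
gives $\nabla Qg(y)=h^{-1}\cov_{X\sim\nu_y}(g(X),X)$. By Cauchy--Schwarz and
(F1), $\norm{\nabla Qg(y)}^2\le h^{-1}\var_{\nu_y}g$. By (F2) and the law of total
variance,
\[
b\le\frac{\Gamma-h}h\int\var_{\nu_y}g\;\D\pi^Y(y)
=\frac{\Gamma-h}h\,\bigl(\norm g_2^2-b\bigr),
\]
so $b\le(1-h/\Gamma)\norm g_2^2$. Since bounded functions are dense, $P=Q^*Q$ has
norm at most $1-h/\Gamma$ on the mean-zero subspace of $L^2(\pi)$. This is the
first bound. The map $g\mapsto P^ng-\pi(g)$ has norm at most $2$ on
$L^\infty(\pi)$, so Riesz--Thorin gives the second.
\end{proof}

\paragraph{Mixing in $L^\infty$ (Harnack).}
The next lemma is needed only for $q=\infty$. Inequality \eqref{eq:harnack} is a
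discrete form of Wang's Harnack inequality \cite{Wan97}, and we prove it by the
shifting argument of \cite{FMTT18,AC23}. The coupling is a case of the
$W_\infty$ estimate in \cite{KMP24}. For related uses of regularization by the
proximal sampler, see \cite{CCSW22,PS25}.

\begin{lem}\label{lem:sup}
Let $S$ be a ball of radius $D$ with $\pi(S)\ge\frac12$. For bounded $g$,
$n\ge1$ and $x\in S$,
\[
|P^{2n}g(x)-\pi(g)|^2\le2\exp\Bigl(\frac{4D^2}{nh}-\frac{2nh}\Gamma\Bigr)\norm g_2^2.
\]
\end{lem}

\begin{proof}
We first couple $\nu_y$ and $\nu_{y'}$ so that the two points are almost surely
within distance $\norm{y-y'}$. If $\nabla V$ is Lipschitz, run the Langevin
diffusions of the two measures from the same point with the same Brownian motion.
Since $\nabla V$ is monotone, their difference $\Delta_s$ satisfies
\[
\tfrac12\,\partial_s\norm{\Delta_s}^2
\le-h^{-1}\norm{\Delta_s}\,\bigl(\norm{\Delta_s}-\norm{y-y'}\bigr).
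\]
Hence $\norm{\Delta_s}\le\norm{y-y'}$ for all $s$, and a weak limit point of the
joint laws as $s\to\infty$ is the coupling. For general $V$, apply this to its
Moreau envelopes, which are convex, have Lipschitz gradients and increase to $V$,
and take a weak limit point again.

Next fix $\delta\ge0$ and a bounded $f$. We show by induction on $k\ge0$ that
\begin{equation}
\bigl(P^kf(x)\bigr)^2\le e^{k\delta^2/h}\,P^k(f^2)(x')
\qquad\text{whenever }\norm{x-x'}\le k\delta.
\label{eq:harnack}
\end{equation}
The case $k=0$ is trivial. Assume it for $k$, and write $u=P^kf$ and
$v=e^{k\delta^2/h}P^k(f^2)$. The coupling and Jensen's inequality give
$(Qu(y))^2\le Qv(y')$ whenever $\norm{y-y'}\le k\delta$. Given
$\norm{x-x'}\le(k+1)\delta$, choose $z$ with $\norm{x-z}\le\delta$ and
$\norm{z-x'}\le k\delta$. By Cauchy--Schwarz,
\[
\bigl(HQu(x)\bigr)^2
\le\int\frac{\gamma(y-x)^2}{\gamma(y-z)}\,\D y\cdot
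\int\bigl(Qu(z+w)\bigr)^2\gamma(w)\,\D w
\le e^{\delta^2/h}\,HQv(x'),
\]
since the first integral equals $e^{\norm{x-z}^2/h}$. This is
\eqref{eq:harnack} for $k+1$.

Finally take $k=n$, $\delta=2D/n$ and $f=P^ng-\pi(g)$, and average
\eqref{eq:harnack} over $x'\sim\pi(\cdot\mid S)$. As $P$ preserves $\pi$, the
right side becomes at most $2e^{4D^2/(nh)}\norm f_2^2$, and Lemma~\ref{lem:gap}
bounds $\norm f_2$.
\end{proof}

\paragraph{The algorithm.}
We now prove Theorem~\ref{thm:main}. By \eqref{eq:ground},
$\sup\pi\le e^{10d}/\vol B(0,1)$. So the ball of radius $e^{-11}$ around the mean
has mass at most $e^{-d}\le\frac12$, and $d\Lambda\ge\tr\cov\pi\gtrsim1$. (This
recovers \cite[Lemma~2.1]{KV26a}.) Together with (F4), this shows that for a
universal constant $C$,
\[
\Gamma:=C\Lambda\log(2d)\ge\cpi(\pi)+d^{-2}\ge\cpi(\pi)+2h.
\]
Let $A=q\Gamma$ if $q<\infty$, and $A=8(R\sqrt\Gamma+\Gamma)$ if $q=\infty$.
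With $h$ as in \eqref{eq:param}, set
\[
\tau=\bigl\lceil(C'd^2A/\veps)^3\bigr\rceil,\qquad
N=2\Bigl\lceil\frac{A\log\tau}{2h}\Bigr\rceil\lesssim d^2A\log^2\tau.
\]
Since $d^2A\ge1$ and $\log^2\tau\lesssim\tau^{1/6}$, a large universal $C'$
ensures that $\eta:=N/\sqrt\tau\le\veps/2000$. In particular $(200N)^2\le\tau$.
Let $S=\R^d$ if $q<\infty$, and $S=B(0,2R\log\tau)$ if $q=\infty$. The algorithm
repeats the following attempt independently until one succeeds.

\begin{quote}
Draw $X_0\sim\pi_0$. For $k=0,\dots,2N-1$, draw $Y_k\sim\mathsf N(X_k,hI_d)$ and
set $X_{k+1}=\back(Y_k,t_k)$, where $t_k=(200N)^2$ for $k<N$ and $t_k=\tau$ for
$k\ge N$. Abandon the attempt if a call fails or $X_{2N}\notin S$. Otherwise
output $X^*=X_{2N}$.
\end{quote}

The smaller cap keeps the first half cheap while the law is only warm. The larger
cap makes failures in the second half too rare to bias the output.

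Our choice $Nh\ge A\log\tau$ gives
\begin{equation}
\pi(S^c)\le\frac1\tau,\qquad
\norm{(P^Ng-\pi(g))\,\ind_S}_q\le\frac{\norm g_q}\tau.
\label{eq:mixed}
\end{equation}
For $q<\infty$ this follows from Lemma~\ref{lem:gap}. For $q=\infty$ use (F3)
and Lemma~\ref{lem:sup} with $n=N/2$ and $D=2R\log\tau$. Then
$nh\ge2D\sqrt\Gamma+4\Gamma\log\tau$, so the exponent in that lemma is at most
$-nh/\Gamma\le-4\log\tau$.

\paragraph{$\Ren_q$-guarantee for $2\le q\le\infty$.}
In one attempt, let $g_k\,\pi$ be the sub-probability law of $X_k$ on the event
that the first $k$ calls succeed. On that event $Y_k$ has law $(Qg_k)\,\pi^Y$, so
Lemma~\ref{lem:back}(a) gives $g_{k+1}\le(1+\frac2\tau)Pg_k$. As
$(1+\frac2\tau)^N\le e^{2\eta}\le\sqrt2$, we obtain for all $k\le2N$
\begin{equation}
g_k\le2P^kg_0,\qquad\norm{g_k}_2\le\norm{g_k}_q\le20,\qquad
g_{2N}\le e^{2\eta}P^Ng_N.
\label{eq:dom}
\end{equation}
By Cauchy--Schwarz, $F^2\le F$ and Lemma~\ref{lem:back}(c), call $k$ is reached
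and fails with probability
\[
\int F\,Qg_k\,\D\pi^Y\le20\sqrt{21/t_k}\le100/\sqrt{t_k}.
\]
Hence the first half is completed with probability $a:=\pi(g_N)\ge\frac12$. The
second half loses probability at most $100\eta$, and the final check loses
$\pi(g_{2N}\ind_{S^c})\le20/\sqrt\tau\le20\eta$. So an attempt succeeds with
probability $s\ge a-120\eta\ge\frac14$.

The output has density $g_{2N}\ind_S/s$ with respect to $\pi$. By \eqref{eq:dom},
and \eqref{eq:mixed} applied to $g_N$,
\[
\frac{\norm{g_{2N}\ind_S}_q}s\le e^{2\eta}\,\frac{a+20/\tau}{a-120\eta}
\le e^{2\eta}\,\frac{1+40\eta}{1-240\eta}\le e^{600\eta}.
\]
Therefore $\Ren_q(\operatorname{law}X^*\,\|\,\pi)\le1200\eta\le\veps$.

\paragraph{Query complexity.}
Call $k$ makes $\int T\,Qg_k\,\D\pi^Y$ trials in expectation, where $T\le t_k$
and $\int T\,\D\pi^Y\le5$. For $k<N$, H\"older's inequality bounds this by
$20\cdot5\,t_k^{1/q}\lesssim N^{2/q}$. For $k\ge N$, Lemma~\ref{lem:gap} gives
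$\norm{P^kg_0-1}_1\le10/\tau$, so by \eqref{eq:dom},
\[
\int T\,Qg_k\,\D\pi^Y\le2\int T\,\D\pi^Y+2\tau\norm{P^kg_0-1}_1\le30.
\]
There are at most four attempts in expectation. By Wald's identity, the expected
total number of queries is $O(N^{1+2/q})$.

If $q<\infty$, then $N=\Ot(qd^2\Lambda\log^2\frac1\veps)$. Put
$L=d^2\Lambda\log\frac1\veps$. Since $d\Lambda\gtrsim1$, each of $d$,
$d^2\Lambda$ and $\log\frac1\veps$ is $O(L)$, so $N\lesssim(qL)^{O(1)}$. Thus
$N^{2/q}=O(1)$ when $q\ge c\log L$, which proves (i). If $q=\infty$, then
$N^{2/q}=1$, and $A\lesssim R\Lambda^{1/2}\log(2d)$ because $\Lambda\le R^2$.
This proves (ii).\qed

\paragraph{Well-conditioned setting.}
For Corollary~\ref{cor:smooth} we rescale as in \cite{KV26a}. Let $x^*$ minimize
$V$, let $\rho=\sqrt{d/\beta}$, and suppose that $\norm{z-x^*}\le\rho$. Then
$V\le V(x^*)+2d$ on $B(z,\rho)$, and $\cov\pi\preceq\alpha^{-1}I_d$ by
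\cite{BL76}. After the map $x\mapsto(x-z)/\rho$, \eqref{eq:ground} holds and
$\Lambda\le\kappa/d$. The proof of (i) applies with this upper bound in place of
$\Lambda$.

If no such $z$ is given, run gradient descent from a separate draw
$x_0\sim\pi_0$. Estimate each gradient to within $\alpha\rho/10$ by finite
differences, using $d+1$ queries, and stop when the estimate has norm at most
$\alpha\rho/2$. This finds a valid $z$ in
$O(\kappa\log(2+\kappa\norm{x_0-x^*}/\rho))$ steps. Since
$\E\norm{x_0-x^*}\le10\sqrt{d/\alpha}$, the expected cost is
$O(\kappa d\log(2\kappa))$. The R\'enyi bound holds conditionally on $z$, and
hence unconditionally by convexity of the $L^q$ norm.\qed

\end{document}
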